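# A Lower Bound for Linear Programming Formulations of Bibranchings with Few Defective Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be a digraph on $n$ nodes with a bipartition $S \sqcup T$. The bibranchings of $G$ are the arc sets that become strongly connected when all *return arcs* from $T$ to $S$ are added. Babenko's scaling algorithm rests on an exact linear description of these sets, which has an extended formulation with $O(n^3)$ inequalities.

We study how far this description extends when return arcs may be missing at $k$ defective nodes, each part keeping a non-defective node. For large $n$ and $5 \le k \le n^{1/1000}$, we construct instances for which every extended formulation has at least $n^{k/500-3}$ inequalities. On the other hand, $O(n^{2k+3})$ inequalities always suffice. The lower bound is unconditional, although for integer weights at most $W$ the same instances are solvable in $2^k(nW)^{O(1)}$ time. The bound also applies to arborescences in which a given node has $k$ children, and to bipartite perfect matchings with exactly $k$ red edges.

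**Keywords** Bibranching · Strong connector · Extended formulation · Lower bound · Conical junta

## 1 Introduction

We write $VG$ and $AG$ for the nodes and arcs of a digraph $G$, and put $n := |VG|$, $m := |AG|$. Digraphs have no loops or parallel arcs.

Let $VG$ be partitioned into non-empty sets $S$ and $T$, and let $G$ have no $T$–$S$ arcs. A set $B \subseteq AG$ is a *bibranching* if, along arcs of $B$, every node of $S$ reaches $T$ and every node of $T$ is reached from $S$. Schrijver [17] proved that the upper convex hull of the bibranchings is described by

$$x \ge 0, \qquad x(\delta^{\rm out}(X)) \ge 1 \ \ (\emptyset \ne X \subseteq S), \qquad x(\delta^{\rm in}(X)) \ge 1 \ \ (\emptyset \ne X \subseteq T). \tag{1.1}$$

This system underlies the primal-dual algorithm of Keijsper and Pendavingh [11]. It also underlies Babenko's algorithm [1], which runs in $O(m\sqrt n \log n \log(nW))$ time for integer weights at most $W$. With auxiliary flow variables, (1.1) takes only $O(n^3)$ inequalities.

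Equivalently, $B$ is a bibranching if $B \cup (T \times S)$ is strongly connected. We ask what happens when some of these return arcs are unavailable. For $H \subseteq T \times S$, call $B \subseteq AG$ an *$H$-bibranching* if $(VG, B \cup H)$ is strongly connected. The problem becomes:

(HB) Given $G$, $S$, $T$, $H$ and weights $w\colon AG \to \mathbb R_+$, find an $H$-bibranching of minimum weight.

We call $H$ *$k$-defective* if there is a set $K$ of at most $k$ nodes such that $S-K$ and $T-K$ are non-empty and $H \supseteq (T-K)\times(S-K)$. The case $k=0$ is the problem of [1]. Let $P(G,H)$ denote the upper convex hull of the incidence vectors of $H$-bibranchings.

Problem (HB) is a form of weighted strong connectivity augmentation, which is NP-hard in general [5]. Cut constraints suffice when every source component of the digraph to be augmented reaches every sink component [17]. Schrijver also characterized the crossing families for which they always suffice [18]. Klinkby, Misra and Saurabh [12] and Koana and Kumabe [13] gave algorithms that are exponential only in the number of added arcs. In (HB) this number is at least $n/2$, however small $k$ is.

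We show that the size of an exact linear programming formulation must have an exponent linear in $k$. For all sufficiently large $n$ and $5 \le k \le n^{1/1000}$, there is a $k$-defective instance such that every extended formulation of $P(G,H)$ has at least $n^{k/500-3}$ inequalities. Conversely, $O(n^{2k+3})$ inequalities suffice for every $k$-defective instance. In particular, no formulation of size $f(k)n^{O(1)}$ exists. The lower bounds previously known to us come from the travelling salesman polytope [16], and they do not grow with $n$ when $k$ is fixed.

The result concerns formulations that are independent of the weights, rather than running time. Indeed, our hard instances are solvable in $2^k(nW)^{O(1)}$ time for integer weights. In this they differ from independent sets of size $k$, where the absence of small formulations [6] accompanies W[1]-hardness.

The same lower bound holds for arborescences with a single out-degree constraint, and for bipartite perfect matchings with exactly $k$ red edges. For the latter polytope, Jia, Svensson and Yuan [9] proved an exponential bound when $k$ is unrestricted, while ours applies already to fixed $k$. By contrast, matchings with $k$ edges in total have formulations of size $2^{O(k)}n^{O(1)}$ [10]. The closest bound of our form is that of Sinha [20], who showed that approximating the general matching polytope within a factor $1+1/k$ requires $\binom{n}{\Omega(k)}$ inequalities.

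The proof uses two known ideas. The first, due to Rothvoss [16], is to compare linear with quadratic growth in the number of violations of a parity condition; Göös, Jain and Watson [7] recast it in query form. The second is to approximate non-negative rank-one matrices by conical juntas [4, 8, 14]. Our decomposition into dense pieces follows [8, 14]. The new ingredients are a family of inequalities based on a hidden ordering of the nodes, and a junta approximation in which the grouping of the variables is itself unknown.

Section 2 collects the tools and reduces the question to one about paths. Section 3 constructs the hard inequalities, and Sect. 4 proves the junta approximation. The lower bounds are derived in Sect. 5 and the upper bounds in Sect. 6. Section 7 lists open questions.

## 2 Preliminaries

The *upper convex hull* of a set of vectors is its convex hull plus the non-negative orthant. An *extended formulation* of a polyhedron $Q$ is a system of linear equations and inequalities whose solution set has $Q$ as an affine image. The least possible number of inequalities is denoted by $\operatorname{xc}(Q)$. Passing to a face or to an affine image does not increase it.

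**Lemma 1** (Yannakakis [21]) *Let $R = \operatorname{xc}(Q)$, let $x_a$ be points of $Q$, and let $w_b x \ge \lambda_b$ be inequalities valid for $Q$. Then there are non-negative functions $f_i$, $g_i$ such that*
$$w_b x_a - \lambda_b = \sum_{i=0}^{R} f_i(a)g_i(b) \quad\text{for all } a,b.$$

All random variables below take finitely many values, and $\|\cdot\|$ is the $L^2$ norm. The *correlation* of $Y$ and $Y'$ is the least $\rho \ge 0$ such that $\|\mathbb E[g(Y)\mid Y']\| \le \rho\|g(Y)\|$ for all $g$ of mean zero. We need a standard property of the Efron–Stein decomposition; see [15].

**Lemma 2** *Let $(Y_1,Y_1'),\dots,(Y_q,Y_q')$ be independent pairs, where the $i$-th pair has correlation at most $\rho_i$. A function $g(Y)$ of mean zero has an orthogonal decomposition $g=\sum_{I \ne \emptyset} g^I$, determined by $g$ and the distribution of $Y$, and*
$$\|\mathbb E[g \mid Y']\|^2 \le \sum_{I\neq\emptyset} \|g^I\|^2 \prod_{i\in I}\rho_i^2 .$$

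*Proof* Split the functions of each variable into constants and functions of mean zero. The conditional expectation is a tensor product of $q$ maps that respect this splitting. The $i$-th map has norm at most $\rho_i$ on functions of mean zero. □

Let $U$ be a set of $N$ nodes, and let $\alpha$, $\omega$ be two further nodes. The digraph $\Gamma$ has all arcs from $\alpha$ to $U$, between distinct nodes of $U$, and from $U$ to $\omega$. A *configuration* is a pair $(P,Z)$, where $P$ is a simple $\alpha$–$\omega$ path in $\Gamma$ and $Z \subseteq U - VP$ has $k$ elements. Its vector is $(\chi^{AP},\chi^Z)$. A polyhedron is an *$(N,k)$-polyhedron* if it contains all configuration vectors and is contained in their upper convex hull.

**Lemma 3** *There is a $k$-defective instance with $n=N+k+3$, $|S|=k+1$ and no $S$–$S$ arcs such that an affine image of a face of $P(G,H)$ is an $(N,k)$-polyhedron.*

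*Proof* Put $S := \{r,p_1,\dots,p_k\}$ and $T := V\Gamma$. Let $H$ consist of all arcs from $T$ to $r$ and the arcs $(\omega,p_i)$. It is $k$-defective with $K=\{p_1,\dots,p_k\}$. Let $AG$ consist of $A\Gamma$, the arc $(r,\alpha)$, and all arcs from $\omega,p_1,\dots,p_k$ to $U$.

Every $H$-bibranching enters each node of $T$, and every arc of $G$ has its head in $T$. Hence the $H$-bibranchings that enter each node of $T$ exactly once are the vertices of a bounded face. Map a point $x$ of this face to its restriction to $A\Gamma$, together with the numbers $\sum_i x(p_i,u)$ for $u \in U$.

Let $B$ be a vertex of the face. The nodes $p_i$ are entered only from $\omega$. Therefore a simple $r$–$\omega$ path in $B\cup H$ consists of $(r,\alpha)$ and a path $P$ in $\Gamma$. Each $p_i$ has a leaving arc $(p_i,z_i)\in B$. Since $B$ enters each node of $T$ once, the nodes $z_i$ are distinct and lie off $P$. So the image of $\chi^B$ dominates a configuration vector.

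Conversely, let $(P,\{z_1,\dots,z_k\})$ be a configuration. Take $(r,\alpha)$, the arcs of $P$, the arcs $(p_i,z_i)$, and the arcs from $\omega$ to all remaining nodes of $U$. This is a vertex of the face, and its image is the configuration vector. □

## 3 Hard Inequalities

Until Theorem 1 is proved, we assume that $5\le k\le N^{1/800}$ and that $N$ is large. All asymptotic estimates are uniform in $k$. Put $h := \lfloor N^{1/7}\rfloor$, so that $h \ge N^{1/8}$ and $k \le h^{1/100}$.

Let $\kappa = 2J+3$ be the largest odd number not exceeding $k$. Set aside $k-\kappa \in\{0,1\}$ *reserved* nodes of $U$, and call the other nodes of $U$ *names*. A *pair* is an ordered pair of names.

There are $2J$ *sections*. Each section has $h^2$ *stages* $(i,\ell)$, where $i,\ell\in[h] := \{1,\dots,h\}$. Fix a linear order of all $2Jh^2$ stages. We introduce the following variables:

– for each section, a *left* variable $(a_{i\ell})$ that specifies one pair per stage;

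– $\kappa$ further left variables $z_1,\dots,z_\kappa$, each specifying a name;

– for each section, a *right* variable that specifies $h$ *ordinary* pairs $y_{i\ell1},\dots,y_{i\ell h}$ for each stage $(i,\ell)$, and a *mark* $(\ell_i,e_i)$ for each $i \in [h]$. Here $\ell_i\in[h]$, and $e_i$ is an additional *marked* pair belonging to stage $(i,\ell_i)$.

The number of variables is $\kappa+4J\le 3k$. An assignment $a$ to all left variables, or $b$ to all right variables, is *proper* if no name occurs in it twice.

A proper $a$ defines a configuration, whose vector we denote by $x_a$. Its path starts at $\alpha$, traverses the pairs of $a$ in the order of the stages, and ends at $\omega$. Its set $Z$ consists of $z_1,\dots,z_\kappa$ and the reserved node, if there is one.

A proper $b$ defines weights $w_b$ on $A\Gamma\cup U$. Regard each pair of $b$ as an arc. Call an arc a *link* if it leads from the head of a pair to the tail of a pair of the next stage, from $\alpha$ to the tail of a pair of the first stage, or from the head of a pair of the last stage to $\omega$. The weights are as follows:

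– an ordinary pair has weight 1 if its stage contains a marked pair;

– all other pairs and all links have weight 0, and the remaining arcs have weight $k$;

– the reserved node and the names in marked pairs have weight 0, and the remaining nodes of $U$ have weight 1.

**Lemma 4** *For every proper $b$, the inequality $w_b x\ge J+2$ is valid for every $(N,k)$-polyhedron.*

*Proof* Since $w_b\ge0$, it suffices to consider a configuration $(P,Z)$. We may assume that $P$ uses only pairs and links, because $k \ge J+2$. Then $P$ traverses exactly one pair of each stage.

If $P$ misses $j$ marked pairs, then it has weight $j$, and only $2j$ names of weight 0 lie off $P$. If $Z$ has weight $v$, then $\kappa\le 2j+v \le 2(j+v)$. As $\kappa$ is odd, $j+v\ge(\kappa+1)/2 = J+2$. □

Put $F(a,b) := w_bx_a-(J+2)$ if both $a$ and $b$ are proper, and $F(a,b):=0$ otherwise. Then
$$0\le F\le k(N+2). \tag{3.1}$$

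We next define distributions on which $F$ is small. A *block* is a set of variables together with a distribution of their values. We use three kinds of blocks.

A *plain block* consists of the two variables of a section. Choose the right variable uniformly, and choose independent uniform indices $c_{i\ell}\in[h]$. Put $a_{i\ell}:=e_i$ if $\ell=\ell_i$, and $a_{i\ell}:=y_{i\ell c_{i\ell}}$ otherwise. Thus the path takes every marked pair of the section.

An *open block* consists of the two variables of a section and an ordered pair $(z,z')$ of distinct variables among $z_1,\dots,z_\kappa$. Proceed as for a plain block, and also choose an independent uniform $i^*\in[h]$. At stage $(i^*,\ell_{i^*})$, use the selected ordinary pair instead of the marked one. Put $(z,z'):=e_{i^*}$. Thus the path misses one marked pair, and both of its names go to $Z$.

A *stray block* consists of one of the variables $z_1,\dots,z_\kappa$ with the uniform distribution.

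**Lemma 5** *Every block has the following properties:*

(B1) *Its left variables are jointly uniform, and so are its right variables.*

(B2) *The correlation between its right and left variables is at most $\gamma:=2/\sqrt h$.*

*Proof* Both claims are trivial for a stray block. We treat an open block; for a plain block, omit $i^*$. Once the indices $\ell_i$, $c_{i\ell}$ and $i^*$ are fixed, the left variables copy different entries of an array of independent uniform pairs. This proves (B1).

Let $X$ denote the left variables, and let $g$ be a function of the right variable with mean zero. Write $g=g_0+g_1$, where $g_0$ is the conditional expectation of $g$ given the marks. The two summands are orthogonal. Conditioning on more information than $X$ can only increase the norm of a conditional expectation, and we use this twice.

For fixed marks, $g_1$ is a mean-zero function of the independent ordinary pairs. Reveal the marks, $i^*$, all indices $c_{i\ell}$, and the pairs $y_{i\ell c_{i\ell}}$. These determine $X$. Apply Lemma 2 with correlation 1 for the revealed pairs and 0 for the others. A given non-empty set of ordinary pairs is entirely revealed with probability at most $1/h$. Hence
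$$\|\mathbb E[g_1\mid X]\|^2\le\|g_1\|^2/h .$$

To handle $g_0$, fix $i^*$ and consider $i\neq i^*$. Given the row $a_i=(a_{i1},\dots,a_{ih})$, the index $\ell_i$ is uniform and $e_i=a_{i\ell_i}$. For a function $\psi(\ell_i,e_i)$ of mean zero, we therefore have
$$\mathbb E[\psi\mid a_i]=\frac1h\sum_{\ell=1}^h\psi(\ell,a_{i\ell}).$$
This expression has mean zero and independent summands, so its squared norm is at most $\|\psi\|^2/h$. Thus the $i$-th mark has correlation at most $h^{-1/2}$ with $a_i$.

Now apply Lemma 2 to the marks, revealing all rows and the mark of index $i^*$. The factor attached to a non-empty set $I$ is at most $1/h$ unless $I=\{i^*\}$. For a given $I$, this exception has probability at most $1/h$. Hence
$$\|\mathbb E[g_0\mid X]\|^2\le2\|g_0\|^2/h .$$
The Cauchy–Schwarz inequality now gives $\|\mathbb E[g\mid X]\|\le\sqrt{3/h}\,\|g\|$. □

A *pattern* $\sigma$ is a set of blocks that partitions the variables. We write $\mathbb E_\sigma$ for the expectation when its blocks are sampled independently. A pattern with $j$ open blocks has $\kappa-2j$ stray blocks, which is an odd number.

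**Lemma 6** *If $\sigma$ has $v\in\{1,3,5\}$ stray blocks, then $\mathbb E_\sigma F=(1-o(1))\,(v-1)/2$.*

*Proof* The names in $b$ and the values of the stray variables are at most $4kh^3+5$ independent uniform names. They are distinct with probability $1-O(k^2/h)=1-o(1)$. In that case $a$ and $b$ are proper.

Suppose that $a$ and $b$ are proper. The path uses only pairs and links, and misses exactly $j=(\kappa-v)/2$ marked pairs. Every name in a marked pair occurs on the path or as the value of a non-stray variable $z_i$. Since $a$ is proper, the $v$ stray values have weight 1. Therefore $F=j+v-(\kappa+1)/2=(v-1)/2$. □

## 4 Approximation by Juntas

A *conical $d$-junta* is a function of the pattern $\sigma$ that is a non-negative combination of indicators $[\tau\subseteq\sigma]$, where $\tau$ is a set of at most $d$ disjoint blocks. For $d<0$, only the zero function qualifies. We show that the expectation of each term in Lemma 1 is close to such a junta. Put
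$$d:=\lfloor J/4\rfloor,\qquad \theta:=h^{1/5},\qquad \zeta:=h^{-1/6},\qquad \eta:=\zeta^{d+1}/4,$$
$$\Lambda:=1+\ln(1/\eta),\qquad \varepsilon:=(1+\gamma\theta^2)^{3k}-1 .$$
We have $k\gamma\theta^2=O(h^{-9/100})$, $k\Lambda=O(h^{1/50}\log h)$ and $\theta\zeta=h^{1/30}$. Hence, for large $N$,
$$\varepsilon=o(1),\qquad 9k\Lambda\le\theta\zeta. \tag{4.1}$$

To allow induction, we work in this section with an arbitrary subset of the variables. Its patterns are its partitions into blocks. The letters $f$ and $g$ denote non-negative functions of its left and right variables, respectively. The symbols $\mathbb E$ and $\Pr$ without a subscript refer to the uniform distribution.

Call $f$ *dense* if $\mathbb E[f\mid a_I=u]\le\theta^{|I|}\,\mathbb Ef$ for every set $I$ of left variables and every assignment $u$ to $I$. Density of $g$ is defined in the same way.

**Lemma 7** *If $f$ and $g$ are dense, then $|\mathbb E_\sigma[fg]-\mathbb Ef\,\mathbb Eg|\le\varepsilon\,\mathbb Ef\,\mathbb Eg$ for every pattern $\sigma$.*

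*Proof* Write the density of a block $\beta$ with respect to the uniform distribution as $1+\Delta_\beta$. By (B1) and (B2), the operator with kernel $\Delta_\beta$ has norm at most $\gamma$. Expanding the product of the densities gives
$$\mathbb E_\sigma[fg]=\sum_{\tau\subseteq\sigma}\mathbb E\Big[f_\tau\, g_\tau\prod_{\beta\in\tau}\Delta_\beta\Big],$$
where $f_\tau$ and $g_\tau$ are obtained by averaging over the variables outside $\tau$. The term for $\tau=\emptyset$ is $\mathbb Ef\,\mathbb Eg$.

If $\tau$ has $q$ left variables, density yields $\|f_\tau\|^2\le(\max f_\tau)\,\mathbb Ef\le\theta^q(\mathbb Ef)^2$. The same argument applies to $g_\tau$. A block has at most four variables, so the term for $\tau$ has absolute value at most
$$\gamma^{|\tau|}\|f_\tau\|\,\|g_\tau\|\le(\gamma\theta^2)^{|\tau|}\,\mathbb Ef\,\mathbb Eg .$$
It remains to sum over non-empty $\tau$, using $|\sigma|\le3k$. □

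**Lemma 8** *A function $f$ with values in $[0,1]$ is a sum of non-negative functions*
$$f=f_0+f_*+\sum_{I\ne\emptyset}f_I,$$
*where $f_0$ is dense, $\mathbb Ef_*\le\eta$, and $f_I$ vanishes outside an event $E_I$ that depends only on the variables in $I$ and satisfies $\Pr(E_I)\le\Lambda\theta^{-|I|}$. The same holds for $g$.*

*Proof* Start with $f$ as the remainder. While the remainder has mean greater than $\eta$ and is not dense, choose $I$ and $u$ that violate its density. Move the part of the remainder supported on $\{a_I=u\}$ to $f_I$, and add this event to $E_I$. The support of the remainder shrinks, so the process stops. The final remainder becomes $f_0$ if it is dense and $f_*$ otherwise. The other of these two functions is zero.

Let $M_i$ be the mean of the remainder before step $i$. The choice made at that step satisfies
$$\Pr(a_I=u)\le\theta^{-|I|}(1-M_{i+1}/M_i).$$
At every step but the last we have $M_{i+1}>\eta$, and we use $1-M_{i+1}/M_i\le\ln(M_i/M_{i+1})$. The last step contributes at most 1. Hence $\sum_i(1-M_{i+1}/M_i)\le\Lambda$. □

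**Lemma 9** *Let $f$ and $g$ have values in $[0,1]$, and let $d'\le d$ be an integer. There is a conical $d'$-junta $\varphi$ such that every pattern $\sigma$ satisfies*
$$(1-\varepsilon)\varphi(\sigma)\le\mathbb E_\sigma[fg]\le(1+\varepsilon)\varphi(\sigma)+\zeta^{d'+1}.$$

*Proof* We use induction on $d'$. For $d'<0$ take $\varphi=0$, since $\zeta^{d'+1}\ge1$. Otherwise, apply Lemma 8 to both functions and write
$$fg=f_0g_0+(f_*g+f_0g_*)+\sum_I f_Ig+\sum_I f_0g_I .$$
By Lemma 7, the first term is approximated by the constant $\mathbb Ef_0\,\mathbb Eg_0$ with no additive error. By (B1), the term in parentheses has expectation between 0 and $2\eta\le\zeta^{d'+1}/2$. We approximate it by zero.

Consider a term $f_Ig$; the terms $f_0g_I$ are symmetric. Let $\mathcal T$ be the family of sets of disjoint blocks that cover $I$ and in which every block meets $I$. Each member of $\mathcal T$ has at most $|I|$ blocks, and each pattern contains exactly one member of $\mathcal T$.

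Take $\tau\in\mathcal T$ and an assignment $u$ to all variables of $\tau$, both left and right. Let $\mu_\tau(u)$ be the probability of $u$ when the blocks of $\tau$ are sampled. Substitute $u$ into $f_I$ and $g$. The induction hypothesis, applied to the remaining variables, gives a conical $(d'-|I|)$-junta $\varphi_{\tau,u}$. Put
$$\varphi_I(\sigma):=\sum_{\tau\in\mathcal T}[\tau\subseteq\sigma]\sum_{u\text{ satisfying }E_I}\mu_\tau(u)\,\varphi_{\tau,u}(\sigma-\tau).$$
This is a conical $d'$-junta.

The blocks of a pattern are independent, so we may condition on $u$ and apply the inductive bounds. By (B1), the total probability of the assignments $u$ satisfying $E_I$ is $\Pr(E_I)$. Hence
$$(1-\varepsilon)\varphi_I(\sigma)\le\mathbb E_\sigma[f_Ig]\le(1+\varepsilon)\varphi_I(\sigma)+\Lambda\theta^{-|I|}\zeta^{d'+1-|I|}.$$

Let $\varphi$ be the sum of all these approximations. The two sums together contain at most $(3k)^i$ sets $I$ of size $i$. By (4.1) and $\Lambda\ge1$, the total additive error is at most
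$$\zeta^{d'+1}\Big(\frac12+\sum_{i\ge1}\Big(\frac{3k\Lambda}{\theta\zeta}\Big)^i\Big)\le\zeta^{d'+1}\Big(\frac12+\sum_{i\ge1}3^{-i}\Big)=\zeta^{d'+1}. \qquad\square$$

## 5 Lower Bounds

We return to the full set of variables. For a function $\varphi$ of the pattern, let $\bar\varphi_v$ be its average over the patterns with $v$ stray blocks. By Lemma 6, the expected slack vanishes at $v=1$ and roughly doubles from $v=3$ to $v=5$. A junta that vanishes at $v=1$ must grow faster.

**Lemma 10** *If $\varphi$ is a conical $d$-junta and $\bar\varphi_1=0$, then $\bar\varphi_5\ge\frac52\bar\varphi_3$.*

*Proof* Let $\tau$ be a set of at most $d$ disjoint blocks, of which $x$ are open, $y$ are plain and $s$ are stray. Put $j=(\kappa-v)/2$. There are $\binom{2J}{j}\kappa!/v!$ patterns with $v$ stray blocks. Counting the completions of $\tau$ in the same way, we find that the fraction of these patterns containing $\tau$ is
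$$\pi_v=\frac{(j)_x\,(2J-j)_y\,(v)_s}{(2J)_{x+y}\,(\kappa)_{2x+s}},$$
where $(q)_i:=q(q-1)\cdots(q-i+1)$. The values $v=1,3,5$ correspond to $j=J+1,J,J-1$.

If $s\le1$, then $\pi_1>0$, because $x,y\le d\le J-1$. Such a set $\tau$ must have coefficient zero in $\varphi$. If $s\ge2$, then
$$(5)_s\ge\tfrac{10}3(3)_s,\qquad (J+1)_y\ge(J)_y,\qquad (J-1)_x=(1-x/J)(J)_x\ge\tfrac34(J)_x .$$
Thus $\pi_5\ge\frac52\pi_3$ for every $\tau$ that occurs in $\varphi$. □

**Theorem 1** *For all sufficiently large $N$ and $5\le k\le N^{1/800}$, every $(N,k)$-polyhedron $Q$ satisfies $\operatorname{xc}(Q)\ge N^{k/400-3}$.*

*Proof* Put $R:=\operatorname{xc}(Q)$ and $M:=k(N+2)$. Note that $R\ge1$, since $Q$ is not an affine subspace.

Apply Lemma 1 to the points $x_a$ and the inequalities of Lemma 4. Extend the factors by zero to improper assignments. This expresses $F$ as a sum of $R+1$ non-negative products, each at most $M$ by (3.1). After scaling,
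$$F=\sum_{i=0}^R\lambda_if_ig_i,\qquad 0\le\lambda_i\le M,\qquad 0\le f_i,g_i\le1 .$$
By Lemma 9, there is a conical $d$-junta $\varphi$ such that, for all $\sigma$,
$$(1-\varepsilon)\varphi(\sigma)\le\mathbb E_\sigma F\le(1+\varepsilon)\varphi(\sigma)+(R+1)M\zeta^{d+1}. \tag{5.1}$$

The left inequality and Lemma 6 give $\bar\varphi_1=0$ and $\bar\varphi_5\le2+o(1)$. Lemma 10 then gives $\bar\varphi_3\le\frac45+o(1)$. Averaging the right inequality over the patterns with three stray blocks, we obtain
$$1-o(1)\le\tfrac45+o(1)+(R+1)M\zeta^{d+1}.$$
Hence $R+1\ge h^{(d+1)/6}/(10M)$.

Finally, $d+1\ge(J+1)/4\ge(k-2)/8$, $h\ge N^{1/8}$ and $20M\le N^2$. Therefore
$$R\ge (R+1)/2\ge N^{(k-2)/384-2}\ge N^{k/400-3}. \qquad\square$$

If $n^{4/5}\le N\le n$ and $k\le n^{1/1000}$, then $k\le N^{1/800}$ and $N^{k/400-3}\ge n^{k/500-3}$. Together with Lemma 3, this proves the main result.

**Theorem 2** *For all sufficiently large $n$ and $5\le k\le n^{1/1000}$, there is a $k$-defective instance on $n$ nodes with $|S|=k+1$ such that*
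$$\operatorname{xc}(P(G,H))\ge n^{k/500-3}.$$

Each of the two classical structures behind bibranchings, branchings and bipartite matchings, inherits the bound after one side constraint is added.

**Corollary 1** *For the same $n$ and $k$, the lower bound $n^{k/500-3}$ holds for each of the following polytopes:*

(i) *the convex hull of the spanning arborescences, with a fixed root in a suitable $n$-node digraph, in which a specified non-root node has exactly $k$ children;*

(ii) *for even $n$, the convex hull of the perfect matchings with exactly $k$ red edges in a suitable $n$-node bipartite graph with red and blue edges.*

*Proof* In each case we exhibit an $(N,k)$-polyhedron as an affine image, with $n^{4/5} \le N\le n$.

(i) Add to $\Gamma$ a node $p$, the arc $(\omega,p)$, and all arcs from $\omega$ and $p$ to $U$. Take $\alpha$ as the root and $p$ as the specified node. Keep the coordinates of $A\Gamma$ and of the arcs $(p,u)$. In any arborescence, the path to $\omega$ lies in $\Gamma$ and avoids the children of $p$. Conversely, each configuration extends to an arborescence as in Lemma 3.

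(ii) Put $N:=\lfloor(n-2)/4\rfloor$. Create nodes $u^+$ for $u\in U\cup\{\alpha\}$ and $u^-$ for $u\in U\cup\{\omega\}$. For each $(u,v)\in A\Gamma$, add an edge $u^+v^-$. For each $u\in U$, join $u^+$ to $u^-$ by an edge and also by a new path of three edges. The first edge of each such path is red, and all other edges are blue. Add an isolated blue edge if needed to reach $n$ nodes.

Keep the coordinates of $A\Gamma$ and of the red edges. Following a perfect matching from $\alpha^+$ traces an $\alpha$–$\omega$ path in $\Gamma$. This path avoids every $u$ whose red edge is used. Conversely, each configuration extends to a perfect matching by using the edges $u^+u^-$ at the remaining nodes. □

## 6 Upper Bounds

A digraph is *source–sink connected* if each of its source components reaches each of its sink components. We use the following theorem of Schrijver [17]; see also [19, Chap. 57]. Let $(VG,D)$ be source–sink connected. Then the upper convex hull of the sets $B\subseteq AG$ for which $B\cup D$ is strongly connected is described by
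$$x\ge0,\qquad x(\delta^{\rm in}(X))\ge1\quad\text{whenever }\emptyset\ne X\subsetneq VG\text{ and no arc of }D\text{ enters }X. \tag{6.1}$$

Give the arcs of $G$ capacities $x$, and add the arcs of $D$ with infinite capacity. By the max-flow min-cut theorem, (6.1) says that a unit flow can be sent in each direction between a fixed node and every other node. Hence (6.1) has an extended formulation with $O(n^3)$ inequalities.

**Theorem 3** *If $H$ is $k$-defective, then $\operatorname{xc}(P(G,H))=O(n^{2k+3})$.*

*Proof* We may assume that an $H$-bibranching exists. For each node of $K$, choose at most one entering arc and at most one leaving arc of $G$. Call the resulting set $C$ *admissible* if $H\cup C$ is source–sink connected. There are at most $n^{2k}$ admissible sets.

Every $H$-bibranching $B$ contains an admissible set. Indeed, $B\cup H$ is strongly connected. So we can choose in it an entering arc for each node of $K$ such that following these arcs backwards always leads out of $K$. Choose leaving arcs symmetrically, and let $C$ consist of the chosen arcs that lie in $B$.

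Each source component of $H\cup C$ then contains a node outside $K$. Since $H\supseteq(T-K)\times(S-K)$, it contains a node of $T-K$. Likewise, each sink component contains a node of $S-K$. Thus $C$ is admissible.

Let $P_C$ be the polyhedron (6.1) for $D=H\cup C$. Then $P(G,H)$ is the convex hull of the polyhedra $\chi^C+P_C$ over all admissible $C$. They all have the non-negative orthant as recession cone. By Balas's theorem [2], their convex hull has a formulation with at most $\sum_C(\operatorname{xc}(P_C)+1)$ inequalities. □

Finally, the instances of Lemma 3 admit an algorithm in which the exponent of $n$ does not depend on $k$. The idea of sieving the leaves of an arborescence through the matrix-tree theorem is known; see [3].

**Theorem 4** *Suppose that $|S|=k+1$, that $G$ has no $S$–$S$ arcs, and that $H\supseteq T\times\{r\}$ for some $r\in S$. For integer weights in $[0,W]$, where $W\ge1$, problem* (HB) *is solvable in $2^k(nW)^{O(1)}$ time.*

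*Proof* Test feasibility first, and give the arcs of $H$ weight 0. A set $B$ is an $H$-bibranching exactly when $B\cup H$ contains a spanning arborescence rooted at $r$ and $B$ leaves every node of $S-r$.

For $p\in S-r$, let $c(p)$ be the least weight of an arc leaving $p$. For a spanning arborescence $A \subseteq AG\cup H$ rooted at $r$, let $L(A)$ be its set of leaves in $S-r$. The optimum of (HB) equals the minimum of $w(A)+c(L(A))$.

For each $L\subseteq S-r$, delete the arcs leaving $L$ and apply the directed matrix-tree theorem. This computes the polynomial $\sum_{A:\,L(A)\supseteq L}\xi^{w(A)}$ in $(nW)^{O(1)}$ time. Möbius inversion takes $O(k2^k)$ subtractions of polynomials and yields the corresponding sums over $L(A)=L$. Their lowest degrees determine the optimum. An optimal set is found by deleting arcs of $G$ one at a time, whenever the optimum is preserved. □

## 7 Conclusions

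The compact linear description of bibranchings survives any fixed number $k$ of defective nodes. However, in the worst case the exponent of its size must grow linearly with $k$, already when $|S|=k+1$. The obstruction is a single path that has to avoid $k$ chosen nodes.

We have not optimized the constants, and the true coefficient of $k$ in the exponent, which lies between $1/500$ and $2$, remains unknown. It is also open whether semidefinite formulations obey a similar bound.

Theorem 2 does not exclude a primal-dual method that handles a large system implicitly, as algorithms for general matchings do. It would be interesting to know whether (HB) with $k$ defective nodes has a scaling algorithm running in $f(k)\,(n\log W)^{O(1)}$ time.

## References

1. Babenko, M.A.: An efficient scaling algorithm for the minimum weight bibranching problem. Algorithmica **61**, 898–922 (2011)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
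3. Björklund, A., Kaski, P., Koutis, I.: Directed Hamiltonicity and out-branchings via generalized Laplacians. In: Proc. ICALP (2017)
4. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**(4) (2016)
5. Eswaran, K.P., Tarjan, R.E.: Augmentation problems. SIAM J. Comput. **5**(4), 653–665 (1976)
6. Gajarský, J., Hliněný, P., Tiwary, H.R.: Parameterized extension complexity of independent set and related problems. Discrete Appl. Math. **248**, 56–67 (2018)
7. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. **47**(1), 241–269 (2018)
8. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. **45**(5), 1835–1869 (2016)
9. Jia, X., Svensson, O., Yuan, W.: The exact bipartite matching polytope has exponential extension complexity. In: Proc. SODA (2023)
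10. Kaibel, V., Pashkovich, K., Theis, D.O.: Symmetry matters for sizes of extended formulations. SIAM J. Discrete Math. **26**(3), 1361–1382 (2012)
11. Keijsper, J., Pendavingh, R.: An efficient algorithm for minimum-weight bibranching. J. Comb. Theory, Ser. B **73**(2), 130–145 (1998)
12. Klinkby, K.V., Misra, P., Saurabh, S.: Strong connectivity augmentation is FPT. In: Proc. SODA, pp. 219–234 (2021)
13. Koana, T., Kumabe, S.: Single-exponential algorithms and a polynomial kernel for strong connectivity augmentation. arXiv:2609.11160 (2026)
14. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proc. STOC (2017)
15. Mossel, E.: Gaussian bounds for noise correlation of functions. Geom. Funct. Anal. **19**, 1713–1756 (2010)
16. Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM **64**(6) (2017)
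17. Schrijver, A.: Min-max relations for directed graphs. Ann. Discrete Math. **16**, 261–280 (1982)
18. Schrijver, A.: Packing and covering of crossing families of cuts. J. Comb. Theory, Ser. B **35**, 104–128 (1983)
19. Schrijver, A.: Combinatorial Optimization. Springer, Berlin (2003)
20. Sinha, M.: Lower bounds for approximating the matching polytope. In: Proc. SODA (2018)
21. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**(3), 441–466 (1991)
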